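# REGULARITY AND LIPSCHITZ LINEARIZATION FOR MATHEMATICAL PROGRAMMING PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in Hilbert spaces the open mapping theorem for closed convex cones admits a Lipschitz right inverse, whose Lipschitz constant is exactly the constant of openness. For strictly differentiable constraints in Hilbert spaces, Zowe–Kurcyusz regularity is then equivalent to the existence of local Lipschitz retractions onto the perturbed feasible sets. Under regularity, the feasible set and its linearization are locally carried into each other by changes of variables whose distortion tends to one. Examples show that "into" cannot be replaced by "onto", and that Lipschitz solutions may fail to exist if either space is only a Banach space.

## § 1. INTRODUCTION

Given real Banach spaces $X,Y$, a closed convex set $C\subset X$, a closed convex cone $K\subset Y$, and maps $f:X\to\mathbb R$, $F:X\to Y$, we study the problem

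$$(\mathrm I)\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to } F(x)\in K,\ x\in C.\end{cases}$$

Its perturbed feasible sets are

$$M(y)=\{x\in C\mid F(x)-y\in K\},\qquad M=M(0).$$

Fix $\bar x\in M$ and write $A=F'(\bar x)$. Following Zowe and Kurcyusz [2], we call $\bar x$ *regular* if

$$A\big(\mathbb R_+(C-\bar x)\big)-\mathbb R_+\big(K-F(\bar x)\big)=Y.$$

The linearized feasible set and the linearizing cone are

$$L_0=\{\xi\in C-\bar x\mid F(\bar x)+A\xi\in K\},\qquad L=\mathbb R_+L_0 .$$

Extending work of Maurer and Zowe [3], Do Van Luu [1] based sufficient optimality conditions for Problem (I) on the following fact. At a regular point there is a map $h:M\to L$ with $h(x)=x-\bar x+o(\|x-\bar x\|)$. This map is obtained by choosing, separately for each $x$, a solution of a linear system with cone constraints. It gives no information about the distance between the images of two nearby points.

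For an equation in Hilbert spaces, the implicit function theorem does give such information, because a surjective operator has a bounded linear right inverse. Our aim is to find what replaces that inverse under arbitrary convex constraints.

Robinson [4] proved that regularity makes the *sets* $M(y)$ vary locally in a Lipschitz manner. For single-valued solutions less is known. Extensions of the Bartle–Graves theorem give selections that are continuous and satisfy a linear estimate at the base point [5], [6], [7], or that are pointwise Lipschitz on a dense set [8]. For linear constraints with $X$ a Hilbert space, the general estimate for the solution of least norm has Hölder exponent $1/2$. The Steiner point gives Lipschitz selections when $\dim X<\infty$ [10, Chapter 9], but its constant grows with the dimension, and it has no infinite-dimensional counterpart [11]. The special case $X=Y$, $C=K$, $F(x)=x$ is the Lipschitz decomposition problem for ordered Banach spaces, posed by Messerschmidt [9].

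In Section 2 we prove that in Hilbert spaces a Lipschitz right inverse always exists, with no loss in the constant. To our knowledge the estimate is new even for polyhedral cones in Euclidean spaces. Section 3 applies it to Problem (I) in Hilbert spaces. The map $h$ becomes a nearly isometric change of variables, regularity is characterized by a Lipschitz implicit function theorem, and bounded convex problems have exactly feasible, almost optimal solutions with dimension-free Lipschitz bounds. Section 4 shows the limits of these results. In particular, the answer to the question in [9] is positive for Hilbert spaces and negative for a separable reflexive space.

We write $B_X(r)$ for the closed ball of radius $r$ about $0$, and $\Gamma(y)=\{x\mid (y,x)\in\Gamma\}$ for $\Gamma\subset Y\times X$. The Lipschitz constant of $s$ is $\operatorname{Lip}s$, and $\operatorname{lip}(s;a)$ is the infimum of its Lipschitz constants on neighbourhoods of $a$. The map $F$ is always assumed *strictly differentiable* at $\bar x$, that is, $\operatorname{lip}(F-A;\bar x)=0$. This follows from the continuous differentiability assumed in [1].

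## § 2. A LIPSCHITZ FORM OF THE GENERALIZED OPEN MAPPING THEOREM

In Sections 2 and 3, $X$ and $Y$ are nonzero real Hilbert spaces, not necessarily separable.

The generalized open mapping theorem ([2]; see [1, Theorem 2.1]) states that $\bar x$ is regular if and only if, for some $\rho>0$,

$$B_Y(\rho)\subset A\big((C-\bar x)\cap B_X(1)\big)-\big((K-F(\bar x))\cap B_Y(1)\big).\tag{2.1}$$

Our main result turns a bound of this kind into a Lipschitz estimate.

**THEOREM 2.1.** *Let $\Gamma\subset Y\times X$ be a closed convex cone and $\kappa\ge0$. Suppose that*

$$\operatorname{dist}(0,\Gamma(y))\le\kappa\|y\|\quad\text{for all }y\in Y.\tag{2.2}$$

*Then there is a positively homogeneous map $s:Y\to X$ such that*

$$s(y)\in\Gamma(y),\qquad \|s(y)-s(y')\|\le\kappa\|y-y'\|\quad\text{for all }y,y'\in Y.$$

The conclusion implies (2.2), so the constant is optimal for every $\Gamma$. We first prove an averaged form of the estimate. A real $n\times n$ matrix acts on the Hilbert spaces $X^n$ and $Y^n$ in the usual way.

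**LEMMA 2.1.** *Let $\Gamma$ be as in Theorem 2.1. Let $S$ be a symmetric positive definite $n\times n$ matrix with $S_{ij}\le0$ for $i\ne j$. For every $\mathbf y=(y_i)\in Y^n$ there is $\mathbf x=(x_i)\in X^n$ such that*

$$x_i\in\Gamma(y_i)\quad(i=1,\dots,n),\qquad \langle S\mathbf x,\mathbf x\rangle\le\kappa^2\langle S\mathbf y,\mathbf y\rangle .$$

*Proof.* Let $\varphi(y)$ be the element of least norm in $\Gamma(y)$. The function $\|\varphi(\cdot)\|$ is sublinear and at most $\kappa\|\cdot\|$, hence continuous. If $y^k\to y$, every weak cluster point of $\varphi(y^k)$ lies in $\Gamma(y)$ and has norm at most $\|\varphi(y)\|$, so it equals $\varphi(y)$. Since the norms converge, $\varphi$ is continuous.

For large $c$ the matrix $cI-S$ has nonnegative entries. Hence so does $e^{-tS}=e^{-tc}e^{t(cI-S)}$ for $t\ge0$. Diagonalizing $S$ gives, for $\mathbf v$ in $X^n$ or $Y^n$,

$$\int_0^\infty 2Se^{-2tS}\mathbf v\,dt=\mathbf v,\qquad \int_0^\infty\|Se^{-tS}\mathbf v\|^2dt=\tfrac12\langle S\mathbf v,\mathbf v\rangle.\tag{2.3}$$

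Define

$$\mathbf z(t)=2Se^{-tS}\mathbf y,\qquad w_i(t)=\varphi(z_i(t)),\qquad \mathbf x=\int_0^\infty e^{-tS}\mathbf w(t)\,dt.$$

The integrand is continuous and decays exponentially. By the first identity in (2.3),

$$(y_i,x_i)=\int_0^\infty\sum_j(e^{-tS})_{ij}\,\big(z_j(t),w_j(t)\big)\,dt .$$

This point lies in $\Gamma$, because $\Gamma$ is a closed convex cone and the coefficients are nonnegative.

By (2.2) and the second identity in (2.3), $\int_0^\infty\|\mathbf w\|^2dt\le2\kappa^2\langle S\mathbf y,\mathbf y\rangle$. The Cauchy–Schwarz inequality now gives

$$\langle S\mathbf x,\mathbf x\rangle=\int_0^\infty\langle Se^{-tS}\mathbf x,\mathbf w(t)\rangle\,dt\le\Big(\tfrac12\langle S\mathbf x,\mathbf x\rangle\Big)^{1/2}\Big(2\kappa^2\langle S\mathbf y,\mathbf y\rangle\Big)^{1/2},$$

which is the required estimate. ∎

*Proof of Theorem 2.1.* Fix distinct nonzero $y_1,\dots,y_n\in Y$ and put $y_0=0$, $x_0=0$. On the closed convex set $D=\prod_{i=1}^n\Gamma(y_i)$ consider the convex functions

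$$q_{ij}(\mathbf x)=\|x_i-x_j\|^2-\kappa^2\|y_i-y_j\|^2\qquad(0\le i<j\le n).$$

Their maximum is continuous, convex and coercive, so it attains its minimum $\delta$ on $D$. We claim that $\delta\le0$.

The convex set of vectors $(c_{ij})$ that satisfy $c_{ij}\ge q_{ij}(\mathbf x)$ for some $\mathbf x\in D$ and all $i<j$ does not meet the open convex set $\{\max c_{ij}<\delta\}$. Separation yields $a_{ij}\ge0$ with $\sum a_{ij}=1$ and

$$\sum a_{ij}q_{ij}(\mathbf x)\ge\delta\quad\text{for all }\mathbf x\in D.\tag{2.4}$$

For $\varepsilon>0$ define a symmetric matrix $S$ by

$$\langle S\mathbf v,\mathbf v\rangle=\sum a_{ij}\|v_i-v_j\|^2+\varepsilon\|\mathbf v\|^2\qquad(v_0=0).$$

Lemma 2.1 applies to $S$. It gives $\mathbf x\in D$ with

$$\sum a_{ij}q_{ij}(\mathbf x)+\varepsilon\|\mathbf x\|^2\le\varepsilon\kappa^2\|\mathbf y\|^2 .$$

By (2.4), $\delta\le\varepsilon\kappa^2\|\mathbf y\|^2$. Letting $\varepsilon\to0$ proves the claim. Thus on every finite set containing $0$ there is a $\kappa$-Lipschitz selection vanishing at $0$.

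Give each set $\Gamma(y)\cap B_X(\kappa\|y\|)$ the weak topology. The product of these sets over $y\in Y$ is compact. Each condition $\|s(y)-s(y')\|\le\kappa\|y-y'\|$ defines a closed convex subset of the product, and we have shown that these subsets have the finite intersection property. Their intersection $\Sigma$ is therefore nonempty, compact and convex.

The maps $s\mapsto\lambda^{-1}s(\lambda\,\cdot)$, $\lambda>0$, are commuting continuous affine maps of $\Sigma$ into itself. By the Markov–Kakutani theorem they have a common fixed point, which is the desired selection. ∎

*Remark 2.1.* The selection $\varphi$ itself cannot be used. Let

$$\Gamma(y)=\{x\in\mathbb R^2\mid x_1\ge y_1,\ x_1+\delta x_2\ge y_2\},\qquad y\in\mathbb R^2,\ \delta>0.$$

Then (2.2) holds with $\kappa=1$. However, $\varphi(1,1+t)=(1,t/\delta)$ for $0\le t\le\delta^2$, so $\operatorname{Lip}\varphi\ge1/\delta$.

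*Remark 2.2.* The passage to weighted quadratic inequalities, followed by averaging with a Markov kernel, comes from the theory of Lipschitz extension; see Ball [12].

Monotone operator theory offers a second route to the Lipschitz estimate when $\kappa>0$. In the variables $\kappa y\pm x$, the form $\kappa^2\|y\|^2-\|x\|^2$ is the duality product. By (2.2), it is majorized by the indicator function of the polar of $\Gamma$ with respect to this form. By a theorem of Martínez-Legaz and Svaiter [13], that indicator majorizes the Fitzpatrick function of a maximal monotone operator. Minty's theorem [14] turns the operator into a $\kappa$-Lipschitz selection. We have not seen this consequence of [13] stated, and we do not use it below.

**COROLLARY 2.1.** *Let $A:X\to Y$ be bounded and linear, and let $C,K$ be closed convex cones with $AC-K=Y$. Then there is a positively homogeneous Lipschitz map $s:Y\to C$ with $As(y)-y\in K$ for all $y$.*

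*In particular, if $K-K=Y$, then $y=y^+-y^-$ with $y^\pm\in K$ depending on $y$ in a Lipschitz manner.*

*Proof.* By (2.1) with $F=A$ and $\bar x=0$, the cone $\{(y,x)\mid x\in C,\ Ax-y\in K\}$ satisfies (2.2) with $\kappa=1/\rho$. For the last assertion take $A=I$ and $C=K$. ∎

We now pass from cones to convex sets.

**THEOREM 2.2.** *Let $G\subset Y\times X$ be closed and convex with $(0,0)\in G$. Suppose that $\kappa,\rho>0$ and*

$$\operatorname{dist}(0,G(y))\le\kappa\rho\quad\text{for }\|y\|\le\rho.\tag{2.5}$$

*For each $\theta\in(0,1)$ there are positively homogeneous maps $s:Y\to X$ and $\tau:Y\to\mathbb R_+$ such that*

$$(y,s(y))\in\tau(y)G\quad(y\in Y),\qquad \operatorname{Lip}s\le\frac{\kappa}{\sqrt{1-\theta^2}},\qquad \operatorname{Lip}\tau\le\frac1{\theta\rho}.\tag{2.6}$$

*In particular, $s(y)\in G(y)$ for $\|y\|\le\theta\rho$.*

*Proof.* Put $\lambda=\kappa/\sqrt{1-\theta^2}$, $\mu=\theta\rho\lambda$ and $D=G\cap(B_Y(\rho)\times B_X(\kappa\rho))$. Since $D$ is bounded, closed and convex,

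$$\Gamma=\{(tu,(tx,\mu t))\mid t\ge0,\ (u,x)\in D\}$$

is a closed convex cone in $Y\times(X\oplus\mathbb R)$.

For $y\ne0$ take $t=\|y\|/\rho$. By (2.5) there is $x$ with $(y/t,x)\in D$, and

$$\|(tx,\mu t)\|^2\le(\kappa^2+\theta^2\lambda^2)\|y\|^2=\lambda^2\|y\|^2 .$$

Theorem 2.1 gives a $\lambda$-Lipschitz selection of $\Gamma$. Writing it as $(s,\mu\tau)$, we obtain (2.6). If $\|y\|\le\theta\rho$, then $\tau(y)\le1$, and so $\tau(y)G\subset G$. ∎

The next lemma moves an arbitrary point of one section of $G$ to a nearby section.

**LEMMA 2.2.** *Under the assumptions of Theorem 2.2 there is a map*

$$T:B_X(\kappa\rho)\times B_Y(\rho/8)\times B_Y(\rho/8)\to X$$

*such that $T(x,u,y)\in G(y)$ whenever $x\in G(u)$, and*

$$\|T(x,u,y)-x\|\le6\kappa\|y-u\|,\tag{2.7}$$

$$\|T(x,u,y)-T(x',u',y')\|\le\|x-x'\|+6\kappa\big(\|u-u'\|+\|y-y'\|\big).\tag{2.8}$$

*Proof.* Take $\theta=1/2$ in Theorem 2.2, so that $\operatorname{Lip}s\le2\kappa$ and $\operatorname{Lip}\tau\le2/\rho$. The right side of the equation

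$$z=y-u+\tau(z)u$$

is a contraction in $z$ with constant $1/4$. Its solution satisfies $\|z\|\le\frac43\|y-u\|\le\rho/3$, so $\tau(z)\le1$. For two sets of data we have

$$z-z'=(y-y')-(1-\tau(z'))(u-u')+(\tau(z)-\tau(z'))u,$$

and hence $\|z-z'\|\le\frac43(\|u-u'\|+\|y-y'\|)$.

Put $T(x,u,y)=(1-\tau(z))x+s(z)$. The map $z\mapsto s(z)-\tau(z)x$ is $4\kappa$-Lipschitz and vanishes at $0$, which gives (2.7) and (2.8). If $(u,x)\in G$, then by (2.6)

$$(y,T(x,u,y))=(1-\tau(z))(u,x)+(z,s(z))\in G.\qquad∎$$

## § 3. LIPSCHITZ LINEARIZATION AND LIPSCHITZ SOLUTIONS OF PROBLEM (I)

In the proofs of this section we translate $\bar x$ to $0$ and put

$$g(x)=F(x)-F(0)-Ax,\qquad G=\{(y,x)\mid x\in C,\ F(0)+Ax-y\in K\}.$$

Then $g(0)=0$, $\operatorname{lip}(g;0)=0$, $G(0)=L_0$, and

$$x\in M(y)\iff x\in G(y-g(x)).\tag{3.1}$$

The set $G$ is closed and convex and contains $(0,0)$. If $\bar x$ is regular, (2.1) gives (2.5) with $\kappa=1/\rho$.

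**THEOREM 3.1.** *Let $\bar x$ be a regular point of Problem (I). There are maps $h^+,h^-$ from a neighbourhood of $\bar x$ into $X$ such that $h^\pm(\bar x)=0$, $\operatorname{lip}(h^\pm-I;\bar x)=0$, and*

$$h^-(x)\in L_0\ \Longrightarrow\ x\in M\ \Longrightarrow\ h^+(x)\in L_0.\tag{3.2}$$

*Thus, for every $\varepsilon>0$, the maps $h^\pm$ restrict to homeomorphisms between neighbourhoods of $\bar x$ and $0$ which, together with their inverses, are $(1+\varepsilon)$-Lipschitz. Locally, $h^+$ embeds $M$ in $L_0$ and $(h^-)^{-1}$ embeds $L_0$ in $M$.*

*Proof.* Take $s,\tau$ from Theorem 2.2. For $x$ so small that $\tau(-g(x))<1$, define

$$h^+(x)=\frac{x+s(g(x))}{1+\tau(g(x))},\qquad h^-(x)=\frac{x-s(-g(x))}{1-\tau(-g(x))}.$$

The first formula is the construction in [1, (2.9)], normalized, with the arbitrary choice replaced by $s$.

Since $s$ and $\tau$ are Lipschitz, the maps $s(\pm g(\cdot))$ and $\tau(\pm g(\cdot))$ vanish at $0$ and have strict derivative zero there. Hence $h^\pm$ have strict derivative $I$ at $0$. The assertion about homeomorphisms follows from the inverse function theorem for strictly differentiable maps.

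If $x\in M$, then $(-g(x),x)\in G$ by (3.1). Adding $(g(x),s(g(x)))\in\tau(g(x))G$ and dividing by $1+\tau(g(x))$, we get $(0,h^+(x))\in G$.

If $h^-(x)\in L_0$, put $z=-g(x)$. Then

$$(z,x)=(1-\tau(z))\,(0,h^-(x))+(z,s(z))\in G,$$

and $x\in M$ by (3.1). ∎

The implicit function theorem for Problem (I) takes the following form.

**THEOREM 3.2.** *The following statements are equivalent.*

(i) *The point $\bar x$ is regular.*

(ii) *There is a Lipschitz map $\sigma$, defined near $0\in Y$, with $\sigma(0)=\bar x$ and $\sigma(y)\in M(y)$.*

(iii) *There is a Lipschitz map $r$, defined near $(\bar x,0)\in X\times Y$, such that $r(x,y)\in M(y)$, and $r(x,y)=x$ whenever $x\in M(y)$.*

*When they hold, $\sigma$ can be chosen so that $\operatorname{lip}(\sigma;0)$ has the least possible value, namely*

$$\bar\kappa=\limsup_{y\to0}\frac{\operatorname{dist}(\bar x,M(y))}{\|y\|}.$$

*Proof.* (i) ⇒ (iii). For $(x,y)$ near $(0,0)$, let $(u,\xi)$ be the nearest point of $G$ to $(y,x)$, and put $R(x,y)=T(\xi,u,y)$. The nearest point map is nonexpansive. By Lemma 2.2, $R$ is Lipschitz, $R(x,y)\in G(y)$, and $R(x,y)=x$ if $x\in G(y)$.

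Choose $c\ge1$ and then $\delta>0$ with two properties: $R$ is $c$-Lipschitz for the sum norm on $\{\|x\|+\|y\|\le\delta\}$, and $g$ is $1/(2c)$-Lipschitz on $B_X(\delta)$. For $\|x\|+\|y\|\le\delta/(2c)$, the map

$$\zeta\mapsto R(x,y-g(\zeta))$$

is a contraction of $B_X(\delta)$ into itself with constant $1/2$. Its fixed point $r(x,y)$ is $2c$-Lipschitz in $(x,y)$ and lies in $M(y)$ by (3.1). If $x\in M(y)$, then $x$ is itself a fixed point, so $r(x,y)=x$.

(iii) ⇒ (ii). Take $\sigma=r(\bar x,\cdot)$.

(ii) ⇒ (i). Denote the right side of (2.1) by $E$. For small $y$, the vectors $\xi=\sigma(y)\in C$ and $\eta=F(\xi)-y-F(0)\in K-F(0)$ have norm at most $1$. Moreover,

$$A\xi-\eta=y-g(\xi)=y+o(\|y\|).$$

Hence $B_Y(\rho)\subset E+B_Y(\rho/2)$ for some $\rho>0$. By iteration, every $y\in B_Y(\rho)$ equals $\sum_{j\ge0}2^{-j}e_j$ with $e_j\in E$. Since $E$ is a continuous linear image of a bounded closed convex subset of $X\times Y$, this sum lies in $2E$. Thus (2.1) holds with $\rho/2$.

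It remains to prove the last assertion. Every $\sigma$ in (ii) satisfies $\operatorname{lip}(\sigma;0)\ge\bar\kappa$, so in particular $\bar\kappa<\infty$. The function $d(y)=\operatorname{dist}(0,G(y))$ is convex and bounded near $0$, hence Lipschitz near $0$. Choosing $x\in M(y)$ with $\|x\|\le(\bar\kappa+o(1))\|y\|$ and using (3.1), we get

$$d(y)\le d(y-g(x))+O(\|g(x)\|)\le(\bar\kappa+o(1))\|y\|.$$

Apply Theorem 2.2 with small $\rho$ and $\theta$. For each $j\ge1$ we obtain a $(\bar\kappa+1/j)$-Lipschitz selection $s_j$ of $G$ on some ball $B_Y(r_j)$, with $s_j(0)=0$.

Choose $0<t_j\le\min(r_j,r_{j+1})$ with $t_{j+1}\le e^{-j}t_j$. Put $s(0)=0$, and for $t_{j+1}\le\|y\|\le t_j$ put

$$s(y)=\chi(y)s_j(y)+(1-\chi(y))s_{j+1}(y),\qquad \chi(y)=\frac{\log(\|y\|/t_{j+1})}{\log(t_j/t_{j+1})}.$$

This is a continuous selection of $G$ on $B_Y(t_1)$. On the $j$-th shell,

$$\operatorname{lip}(\chi;y)\le\frac1{j\|y\|},\qquad \|s_j(y)-s_{j+1}(y)\|\le2(\bar\kappa+1/j)\|y\|.$$

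Adding the resulting estimates along segments shows that $s$ is $(\bar\kappa+1/j)(1+2/j)$-Lipschitz on $B_Y(t_j)$. Hence $\operatorname{lip}(s;0)\le\bar\kappa$.

As above, the equation $\zeta=s(y-g(\zeta))$ has a small solution $\sigma(y)\in M(y)$, which is Lipschitz in $y$ and vanishes at $0$. As $y,y'\to0$,

$$\|\sigma(y)-\sigma(y')\|\le(\bar\kappa+o(1))\big(\|y-y'\|+o(1)\|\sigma(y)-\sigma(y')\|\big).$$

Therefore $\operatorname{lip}(\sigma;0)\le\bar\kappa$. ∎

For convex problems the selection can also be made almost optimal, on a ball that does not depend on the accuracy.

**THEOREM 3.3.** *Let $R,\ell,\rho>0$. Suppose that $F$ is continuous and affine, $C\subset\bar x+B_X(R)$, $f$ is convex and $\ell$-Lipschitz on $C$, and $M(y)\ne\emptyset$ for $\|y\|\le\rho$. Put $v(y)=\min_{M(y)}f$. For every $\varepsilon\in(0,1/64]$ there is a map $\sigma:B_Y(\rho/16)\to X$ such that*

$$\sigma(y)\in M(y),\qquad f(\sigma(y))\le v(y)+25\,\varepsilon\ell R,\qquad \operatorname{Lip}\sigma\le\frac{2R}{\varepsilon\rho}.$$

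*Proof.* By scaling, assume $R=\ell=\rho=1$ and $f(0)=0$. Here $G(y)=M(y)$, and (2.5) holds with $\kappa=1$. The convex function $v$ is finite on $B_Y(1)$, and $|v|\le1$ wherever it is finite.

Let $\|y\|\le1/16$. Prolonging the segment from $u$ to $y$ by a length $15/16$, we get from convexity

$$v(u)\ge v(y)-3\|u-y\|\quad\text{whenever }M(u)\neq\emptyset.\tag{3.3}$$

Let $(u(y),x(y))$ minimize $f(x)+\varepsilon\|x\|^2+\varepsilon^{-1}\|u-y\|^2$ over $(u,x)\in G$. This is the value at $(y,0)$ of a proximal map for the Hilbert norm $(\varepsilon^{-1}\|u\|^2+\varepsilon\|x\|^2)^{1/2}$. Proximal maps are nonexpansive, so $\operatorname{Lip}u(\cdot)\le1$ and $\operatorname{Lip}x(\cdot)\le1/\varepsilon$.

Put $t=\|u(y)-y\|$. Comparison with a minimizer of $f$ on $M(y)$ gives

$$f(x(y))+t^2/\varepsilon\le v(y)+\varepsilon .$$

With (3.3) this yields $t^2\le3\varepsilon t+\varepsilon^2$. Hence $t\le4\varepsilon$ and $\|u(y)\|\le1/8$.

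Now set $\sigma(y)=T(x(y),u(y),y)\in M(y)$. By (2.7), $\|\sigma(y)-x(y)\|\le24\varepsilon$, which gives the bound on $f$. By (2.8), $\operatorname{Lip}\sigma\le1/\varepsilon+12\le2/\varepsilon$. ∎

## § 4. LIMITS OF THE PRECEDING RESULTS

We first show that the conclusions cannot be strengthened in two natural ways.

*Example 4.1. Solutions need not be differentiable anywhere.* Take $X=Y=\ell_2$, $C=K=\ell_2^+$ and $F(x)=x$. The origin is regular. A selection $\sigma$ of $M(\cdot)$ on an open set satisfies $\sigma(y)\ge0$ and $\sigma(y)\ge y$. For small $t>0$, the $n$-th coordinate of

$$\sigma(y+te_n)+\sigma(y-te_n)-2\sigma(y)$$

is therefore at least $t+y_n-2\sigma(y)_n$, which tends to $t$ as $n\to\infty$. So $\sigma$ is nowhere Fréchet differentiable.

*Example 4.2. The sets $M$ and $L_0$ need not be locally bi-Lipschitz equivalent.* Write the points of $X=\mathbb R^3\oplus\ell_2$ as $(a,b,c,w)$, and let $N(w)=(\sum n^2w_n^2)^{1/2}\in[0,\infty]$. Take

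$$C=\{a\ge(b^2+N(w)^2)^{1/2}\},\qquad Y=\mathbb R,\qquad K=\{0\},\qquad F=b-c^2 .$$

The origin is regular, and $L_0=L=\{b=0,\ a\ge N(w)\}$.

Call a point $p$ of a metric space *thin* if, for each $\delta>0$, the cardinalities of the $\delta r$-separated subsets of the ball of radius $r$ about $p$ stay bounded as $r\to0$. This property is local and is preserved by bi-Lipschitz homeomorphisms.

The cone $L$ has a compact unit ball and is invariant under translation along the $c$-axis. Hence every point $(0,0,c,0)$ is thin in $L$.

Let $p=(a,b,c,w)\in M\setminus\{0\}$, so that $a>0$. For any $m$, choose finitely supported orthonormal vectors $v^1,\dots,v^m\in\ell_2$ with $\sum_n n^2w_nv^i_n=0$. Then $N(w+tv^i)^2=N(w)^2+O(t^2)$. For all small $t>0$, the $m$ points $p+(t^{3/2},0,0,tv^i)$ therefore lie in $M$. They are within $2t$ of $p$ and are $t$-separated, so $p$ is not thin.

Thus $M$ has at most one thin point. No relatively open neighbourhood of $0$ in $L_0$ is bi-Lipschitz homeomorphic to a relatively open subset of $M$. In particular, one cannot require $h^+=h^-$ in Theorem 3.1.

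We turn to the assumptions on the spaces. It is well known that $X$ cannot be an arbitrary Banach space. A local Lipschitz right inverse of a quotient map $\ell_1\to\ell_2$ would be Gâteaux differentiable somewhere [15, Chapter 6], and its derivative would embed $\ell_2$ isomorphically in $\ell_1$, which is impossible.

The next theorem shows that $Y$ cannot be arbitrary either, and that the exponent $1/2$ mentioned in the introduction is then optimal. The use of Euclidean sections of $\ell_1^m$ as an obstruction to nonlinear maps follows Johnson and Lindenstrauss [17].

**THEOREM 4.1.** a) *There is a linear system of the form (I), regular at $0$, with $X$ a Hilbert space and $Y$ separable and reflexive, such that $M(\cdot)$ has no selection of Hölder exponent $\alpha>1/2$ on any neighbourhood of $0$.*

b) *There are a separable reflexive space $W$ and a closed convex pointed cone $P$ with $P-P=W$, such that no decomposition $p=p^+-p^-$, $p^\pm\in P$, has Hölder exponent $\alpha>1/2$ on a neighbourhood of $0$.*

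*Proof.* For $m=2n$, equip $\mathbb R^m$ with the normalized norms

$$|y|_1=\frac1m\sum|y_j|,\qquad |y|_2=\Big(\frac1m\sum y_j^2\Big)^{1/2},$$

and with the inner product of $|\cdot|_2$. By Kashin's theorem [16], there are an absolute constant $c$ and $n$-dimensional subspaces $H_n\subset\mathbb R^m$ on which $|u|_2\le c|u|_1$. Put $\varepsilon_n=1/\log(n+2)$, and let $Z_n$ be $\mathbb R^m$ with the norm

$$\|y\|^2=\min_{u\in H_n}\big(|u|_2^2+\varepsilon_n^{-2}|y-u|_1^2\big).$$

Let $H$ and $Z$ be the $\ell_2$-sums of the spaces $(H_n,|\cdot|_2)$ and $Z_n$. Then $H$ is a Hilbert space, continuously included in the separable reflexive space $Z$. The function

$$N(z)=\Big(\sum\varepsilon_n^{-2}|z_n|_1^2\Big)^{1/2}\in[0,\infty]$$

is symmetric, sublinear and lower semicontinuous on $Z$. For every $z\in Z$ there is $u\in H$ with $N(z-u)\le\|z\|$.

For a), take $C=X=\mathbb R\oplus H$, $Y=\mathbb R\oplus Z$ and $K=\{(t,z)\mid N(z)\le t\}$. Let $F$ be the inclusion. Then $FX-K=Y$, so $0$ is regular.

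For b), let $\mathcal S$ be the space of self-adjoint Hilbert–Schmidt operators on $H$, and let $W=\mathbb R\oplus Z\oplus\mathcal S$. Let $P$ consist of the triples $(t,z,w)$ with $t\ge0$ and $w\succeq0$ for which some $u\in H$ satisfies

$$N(z-u)\le t,\qquad \langle u,v\rangle^2\le t\langle wv,v\rangle\quad(v\in H).\tag{4.1}$$

These conditions define a closed convex cone of quadruples $(t,z,w,u)$, and they imply $\|u\|^2\le t\|w\|$. By weak compactness, $P$ is a closed convex cone. It is pointed, since $t=0$ forces $u=0$ and $z=0$. It contains all $(t,0,w)$ with $t\ge0$, $w\succeq0$, and it projects onto $Z$. Hence $P-P=W$.

Suppose that a) or b) fails for these examples, with some $\alpha\in(1/2,1]$. We claim that there are $\delta,b>0$ and an $\alpha$-Hölder map $w:B_Z(\delta)\to\mathcal S$ such that, for each $z\in B_Z(\delta)$, some $u\in H$ satisfies

$$N(z-u)\le b,\qquad \langle u,v\rangle^2\le\langle w(z)v,v\rangle\quad(v\in H).\tag{4.2}$$

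In case a), write the selection at $(0,z)$ as $(t(z),u(z))$ and take $w(z)=u(z)\otimes u(z)$. In case b), the two parts of $(0,z,0)$ have the form $(t(z),z^\pm,\tilde w(z))$. Take vectors $u^\pm$ as in (4.1), and put $u=u^+-u^-$ and $w=4(\sup t)\tilde w$. In both cases $t$ is bounded on the ball, which proves the claim.

Composing with the radial retraction, we extend $w$ to a bounded $\alpha$-Hölder map on $Z$ with positive semidefinite values. For $y\in Z_n$, let $w_n(y)$ be the compression of $w(y)$ to $H_n$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $H_n$, and let $g,g'$ be independent vectors with independent standard normal coordinates. Write $\varepsilon=\varepsilon_n$, $a=\delta/2$, and put

$$v=\Pi g',\qquad y=a(v+\varepsilon g),\qquad J_n=\mathbb E\langle w_n(y)v,g\rangle .$$

We estimate $J_n$ in two ways.

*Lower bound.* As $n\to\infty$, $|v|_2^2\to1/2$ and $|g|_1\to\sqrt{2/\pi}$ in probability. Hence, with probability tending to one, $|g|_1\le1$ and $\|y\|\le\delta$. On this event, the component $u_n$ of the vector given by (4.2) for $z=y$ satisfies

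$$|u_n-av|_2\le c|u_n-av|_1\le c(b+a)\varepsilon .$$

Since $\varepsilon_n\to0$ and $w_n\succeq0$, it follows from (4.2) that

$$\liminf_{n\to\infty}\mathbb E\langle w_n(y)v,v\rangle\ge a^2/4.\tag{4.3}$$

The Gaussian vector $\gamma=\Pi g-\varepsilon v$ is uncorrelated with $y$, hence independent of it. Its covariance matrix is $(1+\varepsilon^2)\Pi$, and $(1+\varepsilon^2)v=a^{-1}\Pi y-\varepsilon\gamma$. Consequently

$$\mathbb E\langle w_n(y)v,\gamma\rangle=-\frac{\varepsilon}{m}\,\mathbb E\operatorname{tr}w_n(y).$$

The Hilbert–Schmidt norms are bounded, so $\operatorname{tr}w_n(y)=O(\sqrt n)$. Using $\Pi g=\varepsilon v+\gamma$ and (4.3), we obtain

$$J_n\ge\varepsilon_n\big(a^2/4-o(1)\big).\tag{4.4}$$

*Upper bound.* Put $y^{(j)}=y-a\varepsilon g_je_j$, where $e_j$ is the $j$-th coordinate vector. The pair $(y^{(j)},v)$ is independent of $g_j$, so

$$J_n=\frac1m\sum_{j=1}^m\mathbb E\Big[g_j\big((w_n(y)-w_n(y^{(j)}))v\big)_j\Big].$$

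We have $\|y-y^{(j)}\|\le a|g_j|/m$, and every coordinate of a vector $\xi$ is at most $\sqrt m\,|\xi|_2$ in absolute value. The Hölder condition gives $J_n=O(n^{1/2-\alpha})$. Since $\alpha>1/2$ and $\varepsilon_n=1/\log(n+2)$, this contradicts (4.4). ∎
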